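# When Does Quadratic Tensor Completion Need a Regularizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic tensors, such as those of the pairwise interaction and TransE models, can be completed approximately from nearly linearly many entries by regularized non-convex least squares. We ask which of them are recovered with no regularizer, and find that the answer is a triangle inequality. Suppose the kernel is semidefinite and the three factors are balanced, in the sense that their covariances close up into a triangle. Then $O(\mu^2r^2d\log d)$ random entries suffice for every local minimum of the plain squared loss to recover the tensor exactly, at every width $R\gtrsim\mu r$. If no such triangle exists, or if the kernel is indefinite, even global minima can be wrong until order $d^2\log d$ entries are observed. For embeddings drawn from three spheres, the boundary between the two regimes is exactly the triangle inequality for the radii.

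## 1 Introduction

A quadratic tensor assigns an embedding vector to every index and scores a triple by a quadratic form in its three embeddings. Given a symmetric kernel $K\in\mathbb R^{3\times3}$ and factors $U_a:[d]\to\mathbb R^R$ of width $R$, its entries are
$$T(U)(t)=\sum_{a,b=1}^3K_{ab}\langle U_a(t_a),U_b(t_b)\rangle,\qquad t=(t_1,t_2,t_3)\in[d]^3.$$
The family includes models used for tag recommendation [2] and knowledge base completion [3].

Zhang, Sharan, Charikar and Liang [1] studied the completion of $T^\star=T(A)$, where $A$ has width $r$ and incoherence $\mu$. With $m=\Theta(\mu^4r^4d\log d/\varepsilon^2)$ samples and width $R=\Theta(\sqrt m)$, every local minimum of their objective is $\varepsilon$-accurate. That objective adds three terms to the squared loss: weight decay, a penalty on long rows, and a random perturbation. The guarantee has the same form for all kernels and all bounded factors.

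We ask which quadratic tensors are still recovered when the three terms are deleted.

**Main Results.** Let $\Omega=(t^1,\dots,t^m)$ be independent uniform samples from $[d]^3$. We observe $y_l=T^\star(t^l)+z_l$, where $z$ is noise, and minimize
$$f(U)=\frac1m\sum_{l=1}^m\big(T(U)(t^l)-y_l\big)^2.$$
We assume throughout that all pairs of modes interact, meaning $K_{12}K_{13}K_{23}\ne0$. Call $K$ *normalized* if $K\succeq0$ and its diagonal entries are $1$. Every semidefinite kernel becomes normalized after rescaling the factors and possibly negating the data.

**Theorem 1.** *Fix $K$, radii $\sigma_1\ge\sigma_2\ge\sigma_3>0$ and $\varepsilon>0$. Let $z=0$ and $r\le d^{1/9}$. Draw the rows $A_a(i)$ independently, either uniformly from the sphere of radius $\sigma_a$ in $\mathbb R^r$, or from $\mathcal N(0,\sigma_a^2I/r)$ with $r/\log d\to\infty$. There is $C=C(K,\sigma)$ such that the following hold with probability $1-o(1)$ as $d\to\infty$.*

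1. *Suppose $K$ is normalized and $\sigma_1\le\sigma_2+\sigma_3$. If $m\ge Cr^2d\log d$ and $R\ge Cr$, every local minimum of $f$ satisfies $T(U)=T^\star$.*
2. *Suppose $K$ is normalized and $\sigma_1>\sigma_2+\sigma_3$. If $m\le(2-\varepsilon)d^2\log d$ and $R\ge3r+7$, some global minimum of $f$ has $T(U)\neq T^\star$.*
3. *Suppose $K$ is indefinite. For $m$ and $R$ as in part 2, there are global minima with arbitrarily large error.*

The dependence on $d$ is optimal in both regimes. Theorem 1 follows from Theorems 2 and 3, which concern deterministic factors. Theorem 2 also tolerates adversarial noise, and it does not depend on the condition number of the combined covariance of the factors.

**Summary.** On balanced instances, recovery is exact and needs no regularizer, the width drops from $\sqrt m$ to $O(\mu r)$, and the factor $\mu^4r^4$ in the sample size drops to $\mu^2r^2$. Our hypothesis is stronger than that of [1]. Theorem 3 shows that some hypothesis of this kind is unavoidable.

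**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\langle F,G\rangle_\Omega=\frac1m\sum_lF(t^l)G(t^l)$, with norm $\|\cdot\|_\Omega$. The same notation applies to $z$. The letters $a,b$ denote modes.

**Organization.** Section 2 defines the triangle condition and Section 3 reviews related work. Section 4 gives the guarantee and its converse. Section 5 treats random factors, and Section 6 concludes. Appendix A contains the deferred proofs.

## 2 Preliminaries

For factors $U,V$ of equal width, put
$$[U,V](t)=\sum_{a,b}K_{ab}\langle U_a(t_a),V_b(t_b)\rangle,$$
so that $T(U)=[U,U]$. When $K$ is normalized, this is a semi-inner product at each $t$, and $0\le T(U)\le3\sum_a|U_a|^2$ pointwise.

**Definition (Closing).** Three distributions on $\mathbb R^r$, with means $\bar A_a$ and covariances $\Sigma_a$, *close* if:

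- $\sum_bK_{ab}\bar A_b=0$ for every $a$, and
- there are centered random vectors $\xi_1,\xi_2,\xi_3$ with covariances $\Sigma_1,\Sigma_2,\Sigma_3$ and $\xi_1+\xi_2+\xi_3=0$.

Three sets close if they carry finitely supported distributions that close.

Only two moments matter, so the $\xi_a$ can be taken Gaussian. Centered distributions with covariances $s_a^2I$ close whenever $s_1,s_2,s_3$ are the side lengths of a triangle, possibly degenerate. Indeed, take planar vectors $v_a$ of these lengths with sum zero, and put $\xi_a=Gv_a$ for a standard Gaussian $r\times2$ matrix $G$.

**Example (TransE).** Here $T^\star(i,j,k)=|A_1(i)+A_2(j)-A_3(k)|^2$. The kernel is normalized, and the condition on the means is $\bar A_1+\bar A_2=\bar A_3$. Three sets close if they contain points with $u_1+u_2=u_3$. They can also close without such points, as three copies of $\{\pm1\}$ do.

**Example (Pairwise interaction).** The kernel has zero diagonal and off-diagonal entries $1/2$, so it is indefinite.

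For recovery we use a quantitative form of closing.

**Definition (Balance).** Let $\beta,\mu\ge1$. The factors $A$ are *$(\beta,\mu)$-balanced* if there are probability vectors $p_a$ on $[d]$, with $\beta^{-1}\le dp_a(i)\le\beta$, that satisfy the following.

- The distributions of $A_a(i)$, $i\sim p_a$, close.
- With $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$, we have $\Sigma_a\succeq\Sigma/\beta\succ0$.
- The whitened rows $x_a(i)=\Sigma^{-1/2}(A_a(i)-\bar A_a)$ satisfy $|x_a(i)|^2\le\mu r$.
- Every polynomial $q$ of degree at most two satisfies $\|q(x_a)\|_{L^4(p_a)}\le\beta\|q(x_a)\|_{L^2(p_a)}$.

Applying one invertible matrix to all rows changes neither $\beta$ nor $\mu$. Below, "quadratic" means of degree at most two.

## 3 Related Work

Besides [1], the closest completion result is that of Chen, Lyu, King and Xu [4], who recover pairwise interaction tensors exactly by nuclear norm minimization. The row penalty used in [1] comes from the analysis of matrix completion by Ge, Lee and Ma [5].

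A semidefinite constraint can replace regularization in phase retrieval [6, 7] and in trace regression [8]. Slawski, Li and Hein [8] also give designs for which the constraint is vacuous, and our indefinite case is a phenomenon of that kind. Parts 1 and 2 of Theorem 1, however, share the same design, rank and order of incoherence. They differ only in the radii.

McRae [9] proves that overparameterized least squares has no spurious local minima for Gaussian and sub-Gaussian semidefinite measurements. Criscitiello, McRae, Rebjock and Boumal [10] prove such results for squared distances. Criscitiello [11] and then Yan and Zhao [12] reduced the required width, eventually to one extra dimension. The landscape theorems of [10, 11, 12] assume that all distances are observed. Our Lemma 4 adapts [10, Lemma 3.3] and its use in [9]. The new ingredients are Lemmas 5 and 6(c), which make that inequality useful under sparse observations.

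Connelly and Gortler [13] showed that a complete bipartite framework is universally rigid if positive weights give its two sides equal first and second moments. They also showed that, apart from affinely independent configurations, strict separation by a quadric rules out universal rigidity. Closing is a three-mode analogue of their condition, and our certificate is modeled on their stress matrix. Their results concern complete data and do not address sampling or local minima. The triangle inequality for scalar Gaussians with constant sum is known from the theory of joint mixability [14].

Lemma 6(a) is the standard tangent space estimate of matrix completion [15]. The proof of Lemma 6(c) combines a split into light and heavy rows, in the spirit of [16], with Grothendieck's inequality, used as in [17].

## 4 Recovery Guarantees

Call $U$ *second-order critical* if $\nabla f(U)=0$ and $\nabla^2f(U)\succeq0$. Every local minimum is second-order critical.

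**Theorem 2.** *Let $K$ be normalized and let $A$ be $(\beta,\mu)$-balanced. There is $C=C(K,\beta)$ such that, if $m\ge C\mu^2r^2d\log d$, the following holds with probability at least $1-d^{-5}$. For every $R\ge C\mu r$, every $z\in\mathbb R^m$ and every second-order critical point $U$ of $f$,*
$$\frac1{d^3}\|T(U)-T^\star\|_F^2\le Cr\,\|z\|_\Omega^2.$$

**Theorem 3.** *Suppose that either (a) $K$ is indefinite, or (b) $K$ is normalized and the rows of $A_1,A_2,A_3$ lie in compact sets $\mathcal S_1,\mathcal S_2,\mathcal S_3$ that do not close. Then there is $\eta>0$ such that, for all $I,J\subseteq[d]$,*
$$T^\star+\eta\mathbf 1_{I\times J\times[d]}=T(U)\quad\text{for some $U$ of width }3r+7.$$
*In case (a), every $\eta>0$ works. In case (b), $\eta$ depends only on $K$ and the sets.*

*Consequently, the following hold for $z=0$ and $R\ge3r+7$.*

- *If $m\le(2-\varepsilon)d^2\log d$, then with probability $1-o(1)$ some global minimum errs by $\eta$ on an entire fiber.*
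- *If $d\le m\le d^2/2$, then for every $\Omega$ some global minimum has mean squared error at least $\eta^2d/(8m)$.*

As a concrete example, take factors with i.i.d. centered Gaussian entries, as in [1], with $r\le d^{1/9}$. Section 5 shows that they are balanced with $\beta=O(1)$ and $\mu r=O(r+\log d)$. Hence TransE is recovered exactly from $O((r+\log d)^2d\log d)$ entries at width $O(r+\log d)$.

**Proof overview.** Second-order criticality bounds the training error by two quantities that measure how far $U$ is from $A$. The triangle yields a certificate that controls both by the projection of the error onto a subspace of dimension $O(rd)$. A sampling estimate then shows that $\Omega$ detects this projection, uniformly over all widths. For the converse, a separation argument shows that a tensor without a triangle has room for an additive constant, which can be redistributed over unobserved entries.

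Until Theorem 2 is proved, we work under its hypotheses and write $\rho=\mu r$. The symbol $\lesssim$ hides constants depending only on $K$ and $\beta$. By the condition on the means, subtracting $\bar A_a$ from $A_a$ leaves $T^\star$ unchanged. We may therefore assume
$$A_a=\Phi x_a,\qquad\Phi=\Sigma^{1/2}.$$
For a candidate $U$, let $E=T(U)-T^\star$.

**Local optimality.** The first lemma uses only that $K\succeq0$.

**Lemma 4.** *Let $U$ be second-order critical. For every $Q\in\mathbb R^{r\times R}$ and every orthogonal projection $\Pi$ on $\mathbb R^R$ of rank $n\ge1$,*
$$\langle E-z,E\rangle_\Omega\le\frac2n\big\langle T(\Pi U),T(A-QU)\big\rangle_\Omega.$$

*Proof.* Expand $f(U+sZ)=\|E-z+2s[U,Z]+s^2T(Z)\|_\Omega^2$ in $s$. For every $Z$ we get
$$\langle E-z,[U,Z]\rangle_\Omega=0,\qquad\langle E-z,T(Z)\rangle_\Omega+2\|[U,Z]\|_\Omega^2\ge0.$$
Put $H=A-QU$. Since $E=[U,\,U-Q^\top(2H+QU)]-T(H)$, the first condition gives
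$$\langle E-z,E\rangle_\Omega=-\langle E-z,T(H)\rangle_\Omega.$$

Let $u_1,\dots,u_n$ be an orthonormal basis of the range of $\Pi$, and let $H^k$ be the $k$-th coordinate of $H$. For $Z=u_jH^k$ we have $T(Z)=T(H^k)$ and
$$[U,Z]^2=[u_j^\top U,H^k]^2\le T(u_j^\top U)\,T(H^k).$$
Summing the second condition over $j$ and $k$ gives
$$n\langle E-z,T(H)\rangle_\Omega+2\langle T(\Pi U),T(H)\rangle_\Omega\ge0.\qquad\square$$

**The triangle certificate.** Let $\pi=p_1\otimes p_2\otimes p_3$. For functions on $[d]^3$, the expectation $\mathbb E$ and the norms $\|\cdot\|_q$ refer to $\pi$.

Split $L^2(p_a)$ orthogonally into the constants, the span of the coordinates of $x_a$, and the remainder. Write $V_a$ for the sum of the first two parts. Tensor products of these parts split $L^2(\pi)$ into 27 orthogonal blocks. The space
$$\mathcal V=\operatorname{span}\{h(t_a)v(t_b):a\ne b,\ h\in L^2(p_a),\ v\in V_b\}$$
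is a sum of blocks. It contains $T^\star$ and every function of a single index.

Decompose a candidate as
$$U_a=c_a+M_ax_a+G_a,$$
where $c_a\in\mathbb R^R$, $M_a\in\mathbb R^{R\times r}$, and every coordinate of $G_a$ is orthogonal to $V_a$. Then
$$E=\tau+\zeta,\qquad\tau\in\mathcal V,\qquad\zeta=2\sum_{a<b}K_{ab}\langle G_a,G_b\rangle\perp\mathcal V.\tag{1}$$
Set $e=\|\tau\|_2$.

**Lemma 5.** *Every $U$ of width $R>3r+3$ satisfies the following.*

*(i) $\|G_a\|_2^2\lesssim\sqrt r\,e$ and $\|G_a\|_4^2\lesssim\sqrt\rho\,e$.*

*(ii) There are a matrix $Q$, an orthogonal projection $\Pi$ of rank at least $R-3r-3$, and $\psi\in\mathcal V$ with $\|\psi\|_2\lesssim\sqrt\rho\,e$, such that $T(\Pi U)\le\psi$ and $T(A-QU)\le\psi$ pointwise.*

*Proof. Step 1: second moments.* Let $S_a=\mathbb Ex_ax_a^\top$, so $\beta^{-1}I\preceq S_a\preceq I$. Closing provides centered vectors $\xi_a$ with covariances $S_a$ and sum zero. Put $\Gamma_{ab}=\mathbb E\xi_a\xi_b^\top$ and
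$$\omega=1+\sum_{a<b}K_{ab}^{-1}\,x_a^\top S_a^{-1}\Gamma_{ab}S_b^{-1}x_b.$$
Then $\omega\in\mathcal V$. Since $\|\Gamma_{ab}\|\le1$, we have $\|\omega\|_2\lesssim\sqrt r$.

Consider $\mathbb E[\omega T(U)]$. The constant term of $\omega$ contributes
$$[c,c]+\sum_a\operatorname{tr}(M_aS_aM_a^\top)+\sum_a\|G_a\|_2^2,$$
and the term indexed by $a<b$ contributes $2\operatorname{tr}(M_a\Gamma_{ab}M_b^\top)$. The total is the left side of (2) below. It vanishes for $U=A$, because $\sum_a\Phi\xi_a=0$. Hence
$$[c,c]+\mathbb E\Big|\sum_aM_a\xi_a\Big|^2+\sum_a\|G_a\|_2^2=\mathbb E[\omega E]=\mathbb E[\omega\tau]\lesssim\sqrt r\,e.\tag{2}$$
All terms on the left are nonnegative, which proves the first bound in (i).

For $b\ne a$, let $P_{ba}=-\Gamma_{ba}S_a^{-1}$. Then $\|P_{ba}\|\le\beta$ and $\sum_{b\ne a}P_{ba}=I$. Define
$$N_a=M_a-\sum_{b\ne a}M_bP_{ba},\qquad\gamma_a=\sum_bK_{ab}c_b.$$
The vector $N_a\xi_a$ is the linear regression of $\sum_bM_b\xi_b$ on $\xi_a$. Also $|\gamma_a|^2\le[c,c]$ by Cauchy–Schwarz. So (2) gives
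$$\|N_a\|_F^2+|\gamma_a|^2\lesssim\sqrt r\,e.\tag{3}$$

For $a\neq b$, the functions $2K_{ab}x_a^\top(M_a^\top M_b-\Phi^2)x_b$ and $2K_{ab}\langle M_b^\top G_a,x_b\rangle$ are the components of $E$ in two blocks of $\mathcal V$. Therefore
$$\|M_a^\top M_b-\Phi^2\|_F+\|M_b^\top G_a\|_2\lesssim e.\tag{4}$$

*Step 2: fourth moments.* Up to a quadratic polynomial in $x_a$, the function $\mathbb E[E\mid t_a]$ equals $|G_a|^2+2\langle\gamma_a+M_ax_a,G_a\rangle$. Put $\ell=\gamma_a+N_ax_a$ and $h=|G_a+\ell|^2$. For some quadratic $q=q(x_a)$,
$$\mathbb E[E\mid t_a]=h+q+2\sum_{b\ne a}\langle P_{ba}x_a,M_b^\top G_a\rangle.$$
The left side is a projection of $\tau$, so its norm is at most $e$. By (4) and $|x_a|^2\le\rho$, it follows that $\|h+q\|_2\lesssim\sqrt\rho\,e$. By (2) and (3), $\|h\|_1\lesssim\sqrt r\,e$.

Write $\|q\|_2^2=\mathbb E[q(h+q)]-\mathbb E[qh]$. Hölder's inequality and balance give
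$$\|q\|_2^2\le\|q\|_2\|h+q\|_2+\|q\|_4\|h\|_{4/3}\le\|q\|_2\Big(\|h+q\|_2+\beta\|h\|_1^{1/2}\|h\|_2^{1/2}\Big).$$
Since $\|h\|_2\le\|h+q\|_2+\|q\|_2$, we obtain
$$\|h\|_2\le4\|h+q\|_2+\beta^2\|h\|_1\lesssim\sqrt\rho\,e.$$
Applying balance to each coordinate shows that every vector-valued affine function $\ell'$ of $x_a$ satisfies
$$\|\ell'\|_4^2\le\sum_j\|\ell'_j\|_4^2\le\beta^2\|\ell'\|_2^2.\tag{5}$$
Thus $\|G_a\|_4^2\le2\|h\|_2+2\|\ell\|_4^2\lesssim\sqrt\rho\,e$, which completes (i).

*Step 3: the matrix $Q$.* We construct $Q$ with
$$\|Q\|\le\sqrt2,\qquad\|QM_a-\Phi\|_F^2\lesssim\sqrt r\,e\quad(a=1,2,3).\tag{6}$$
Let $\tilde N_1=N_1$ and $\tilde N_2=\tilde N_3=0$, and put $D_a=M_1^\top(M_a-\tilde N_a)-\Phi^2$. By (4) and $P_{21}+P_{31}=I$, we have $\|D_a\|_F\lesssim e$ for all $a$.

If $e=0$, take $Q=\Phi^{-1}M_1^\top$. Otherwise put $\lambda=e/\sqrt r$ and
$$\Lambda=\lambda I+N_1^\top N_1+\lambda^{-1}D_1^\top D_1,\qquad W=(\Phi^2+\Lambda)^{1/2},\qquad Q=\Phi W^{-2}M_1^\top.$$
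Then $\operatorname{tr}\Lambda\lesssim\sqrt r\,e$. For every $v$,
$$|M_1v|^2=|\Phi v|^2+\langle M_1v,N_1v\rangle+\langle v,D_1v\rangle\le|\Phi v|^2+\tfrac12|M_1v|^2+\tfrac12v^\top\Lambda v.$$
So $M_1^\top M_1\preceq2W^2$. Together with $\|\Phi W^{-1}\|\le1$, this gives $\|Q\|\le\sqrt2$. Moreover,
$$QM_a-\Phi=Q\tilde N_a+\Phi W^{-2}(D_a-\Lambda).$$
Since $\|W^{-1}\|\le\lambda^{-1/2}$ and $\|W^{-1}\Lambda^{1/2}\|\le1$, its Frobenius norm is at most
$$\sqrt2\|N_1\|_F+\lambda^{-1/2}\|D_a\|_F+\sqrt{\operatorname{tr}\Lambda}.$$
This proves (6).

*Step 4: the envelope.* Let $\Pi$ project onto the orthogonal complement of the vectors $c_a$ and the columns of the matrices $M_a$. Then $\Pi U=\Pi G$. Write $A_a-QU_a=-Qc_a+H_a^\circ$, where $H_a^\circ=(\Phi-QM_a)x_a-QG_a$. The function
$$\psi=4[c,c]+6\sum_a|H_a^\circ|^2+3\sum_a|G_a|^2$$
lies in $\mathcal V$ and dominates both $T(\Pi U)$ and $T(A-QU)$. The bound on $\|\psi\|_2$ follows from (2), (5), (6) and part (i). $\square$

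**Sampling.** Put $w(t)=d^3\pi(t)\in[\beta^{-3},\beta^3]$ and
$$\hat{\mathbb E}F=\frac1m\sum_lw(t^l)F(t^l),\qquad\delta=\sqrt{\frac{d\log d}m}.$$
Thus $\hat{\mathbb E}F$ is an unbiased estimate of $\mathbb EF$, and $\hat{\mathbb E}F^2$ is comparable to $\|F\|_\Omega^2$.

**Lemma 6.** *If $\rho\delta$ is below a small constant depending on $\beta$, then with probability at least $1-d^{-5}$ the following hold for all $\tau\in\mathcal V$ and $a\ne b$.*

*(a) $\frac12\|\tau\|_2^2\le\hat{\mathbb E}\tau^2\le2\|\tau\|_2^2$.*

*(b) For all $u,v:[d]\to\mathbb R$, we have $|(\hat{\mathbb E}-\mathbb E)[u(t_a)v(t_b)]|\lesssim\delta\|u\|_2\|v\|_2$.*

*(c) For all $R$ and all $F,F':[d]\to\mathbb R^R$,*
$$\big|(\hat{\mathbb E}-\mathbb E)\big[\tau\,\langle F(t_a),F'(t_b)\rangle\big]\big|\lesssim\sqrt\delta\,\|\tau\|_2\|F\|_4\|F'\|_4.$$

The proof is in Appendix A. Part (c) needs only fourth moments of the rows. Lemma 5 supplies these, which is why no row penalty is required.

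*Proof of Theorem 2.* For large $C$, the quantity $\rho\delta$ is as small as we wish. Work on the event of Lemma 6. By (1), Lemma 5(i) and Lemma 6(a, c),
$$\hat{\mathbb E}[\tau E]=\hat{\mathbb E}\tau^2+(\hat{\mathbb E}-\mathbb E)[\tau\zeta]\ge\big(\tfrac12-O(\sqrt{\rho\delta})\big)e^2\ge\tfrac14e^2.$$
Cauchy–Schwarz and Lemma 6(a) give $e\lesssim\|E\|_\Omega$.

Apply Lemma 4 with $Q$ and $\Pi$ from Lemma 5(ii), and apply Lemma 6(a) to $\psi$:
$$\|E\|_\Omega^2-\langle z,E\rangle_\Omega\le\frac{2\|\psi\|_\Omega^2}{R-3r-3}\le\frac{O(\rho)}{R-3r-3}\|E\|_\Omega^2\le\frac12\|E\|_\Omega^2.$$
Hence $\|E\|_\Omega\le2\|z\|_\Omega$. Finally,
$$\|E\|_2\le e+2\sum_{a<b}\|G_a\|_2\|G_b\|_2\lesssim\sqrt r\,e\lesssim\sqrt r\,\|z\|_\Omega,$$
and $d^{-3}\|E\|_F^2\le\beta^3\|E\|_2^2$. $\square$

**Failure without a triangle.** We now prove the converse. Appending a column to the factors adds that column's tensor to $T(U)$.

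*Proof of Theorem 3.* For $s>0$, the three columns
$$(s\mathbf 1_I,\ \operatorname{sgn}(K_{12})\,s\mathbf 1_J,\ 0),\qquad(s\mathbf 1_{I^c},0,0),\qquad(0,s\mathbf 1_{J^c},0)\tag{7}$$
together produce $(K_{11}+K_{22})s^2+2|K_{12}|s^2\mathbf 1_{I\times J\times[d]}$. In case (a), a constant column $c\in\mathbb R^3$ with $c^\top Kc=-(K_{11}+K_{22})s^2$ cancels the first term. Appending these four columns to $A$ proves the claim.

In case (b), let $\mathcal P$ be the space of quadratic polynomials in $(u_1,u_2,u_3)\in\mathbb R^{3r}$, and let $\kappa=\sum_{a,b}K_{ab}\langle u_a,u_b\rangle$. Consider the convex cone $\mathcal C\subseteq\mathcal P$ of all polynomials
$$[F,F]+q_1(u_1)+q_2(u_2)+q_3(u_3).$$
Here each $F_a$ is a vector-valued affine function of $u_a$, and each $q_a$ is a quadratic that is nonnegative on $\mathcal S_a$. The width of $F$ can be taken to be $3r+3$, since only the Gram matrix of its coefficient vectors matters. Clearly $\kappa\in\mathcal C$. We claim that $\kappa$ is an interior point.

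Suppose not. Then a nonzero linear functional $\mathcal L$ is nonnegative on $\mathcal C$ and has $\mathcal L\kappa=0$. Evaluations at points of the compact set $\mathcal S_a$ generate a closed cone. By the bipolar theorem, $\mathcal L$ acts on quadratics in $u_a$ as integration against a finitely supported measure $\nu_a$ on $\mathcal S_a$, of mass $\mathcal L1$.

The form $B(F,F')=\mathcal L[F,F']$ on triples of scalar affine functions is positive semidefinite. If $\mathcal L1=0$, then every $\nu_a$ vanishes, so $B(F,F)=0$ for each triple $F$ with one nonzero slot. Such triples span, so $B=0$. Since all $K_{ab}\neq0$, this forces $\mathcal L=0$. We may therefore scale so that $\mathcal L1=1$. Let $\bar u_a$ be the mean of $\nu_a$.

The coordinate triples $u^k=(u_1^k,u_2^k,u_3^k)$ satisfy $\sum_kB(u^k,u^k)=\mathcal L\kappa=0$, so each lies in $\ker B$. Pairing them with the constant $1$ in slot $a$ gives $\sum_bK_{ab}\bar u_b=0$. Hence the constant triples $\bar u^k$ lie in $\ker B$, and so do the triples $u^k-\bar u^k$.

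Take centered Gaussian variables $\xi_a^k$ whose covariance is the $B$-Gram matrix of the $3r$ functions $u_a^k-\bar u_a^k$, each placed in slot $a$. Since $K_{aa}=1$, the vector $\xi_a$ has the covariance of $\nu_a$. Also $\sum_a\xi_a=0$. So the sets close, a contradiction.

Thus $\kappa-2s^2=[F,F]+\sum_aq_a\in\mathcal C$ for some $s>0$. Evaluate $F$ and the $q_a$ at the rows of $A$. To the columns of $F$, append the first column in (7) and the columns
$$\big(\sqrt{q_1+s^2\mathbf 1_{I^c}},0,0\big),\qquad\big(0,\sqrt{q_2+s^2\mathbf 1_{J^c}},0\big),\qquad\big(0,0,\sqrt{q_3}\big).$$
This gives the required $U$, with $\eta=2|K_{12}|s^2$.

For the consequences, note that $f(U)=0$ whenever $I\times J\times[d]$ contains no sample. The first follows from the coupon collector theorem for the $d^2$ pairs $(t_1,t_2)$.

For the second, let $I$ consist of the $\lfloor d^2/(2m)\rfloor$ least sampled first indices. They occur in at most $d/2$ samples, so we can take $|J|\ge d/2$. The mean squared error is then $\eta^2|I||J|/d^2\ge\eta^2d/(8m)$. $\square$

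**Discussions.** Both sample sizes have the right order in $d$. With fewer than $(1-\varepsilon)d\log d$ samples, some index is unobserved with high probability, and its row is unconstrained.

In the other direction, every quadratic tensor is a sum of functions of two indices. This space has dimension at most $3d^2$, and by symmetry all entries have the same leverage. The proof of Lemma 6(a) shows that $O(d^2\log d)$ samples determine each of its elements. At that point all global minima of the noiseless problem are correct.

The kernel used for fitting matters even when the data carry the same information. If the rows lie on spheres, the pairwise interaction tensor satisfies
$$2T^\star+\sigma_1^2+\sigma_2^2+\sigma_3^2=|A_1+A_2+A_3|^2.$$
Fitting the pairwise model falls under part 3 of Theorem 1. If the radii are known and form a triangle, transforming the data in this way and fitting the all-ones kernel falls under part 1.

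## 5 Random Factors

Balance passes from distributions to their samples. The following lemma is proved in Appendix A.

**Lemma 7.** *Fix $\beta$, let $r\le d^{1/9}$, and draw the rows of $A_a$ independently from $\nu_a$. Suppose there are distributions $\nu_a'$ that close and satisfy*
$$\beta^{-1}\le\frac{d\nu_a'}{d\nu_a}\le\beta,\qquad\Sigma_a\succeq\Sigma/\beta\succ0,\qquad\|q\|_{L^8(\nu_a')}\le\beta\|q\|_{L^2(\nu_a')}$$
*for all quadratics $q$. With probability $1-o(1)$, $A$ is $(2\beta,\mu)$-balanced, by weights that reproduce the means and covariances of the $\nu'_a$ exactly. Here $\mu r=\max\{r,\max_{a,i}|x_a(i)|^2\}$.*

*Proof of Theorem 1.* For part 1, the three row distributions are centered and isotropic, and they close by the construction in Section 2.

Gaussian hypercontractivity gives $\|q\|_8\le7\|q\|_2$ for quadratics. Since the length and direction of a Gaussian vector are independent, the same bound holds on the sphere for homogeneous polynomials of degree at most two. A quadratic on the sphere is an orthogonal sum of a constant, a linear form and a traceless quadratic form. So the bound holds there with constant $7\sqrt3$.

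Lemma 7 therefore applies with $\nu_a'=\nu_a$. We have $\mu=1$ for spheres, and $\mu r=O(r+\log d)$ with high probability for Gaussians. Theorem 2 finishes the proof.

For part 2, every row of $A_a$ has norm $\sigma_a+o(1)$ with high probability. Suppose some distributions on the rows close. Since $|K_{ab}|\le1$,
$$|\bar A_1|\le|\bar A_2|+|\bar A_3|,\qquad\|\xi_1\|_{L^2}\le\|\xi_2\|_{L^2}+\|\xi_3\|_{L^2}.$$
The planar vectors $(|\bar A_a|,\|\xi_a\|_{L^2})$ have lengths $\sigma_a+o(1)$. Thus $\sigma_1\le\sigma_2+\sigma_3+o(1)$, a contradiction. Theorem 3(b) therefore applies to the three finite sets of rows.

Part 3 is Theorem 3(a). $\square$

In fixed rank, closing decides the question for regions of any shape, unless the regions close only after their boundaries are added.

**Corollary 8.** *Fix $r$, a normalized $K$, and nonempty bounded open sets $O_1,O_2,O_3\subset\mathbb R^r$. Draw the rows of $A_a$ independently and uniformly from $O_a$, and let $z=0$. There is $C$, independent of $d$, such that with probability $1-o(1)$:*

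- *If the sets close, $m\ge Cd\log d$ and $R\ge C$, then every second-order critical point recovers $T^\star$.*
- *If their closures do not close, $m\le(2-\varepsilon)d^2\log d$ and $R\ge3r+7$, then some global minimum does not recover $T^\star$.*

*Proof.* The second claim is Theorem 3. For the first, take finitely supported distributions on the $O_a$ that close, and convolve each with the uniform distribution on the same small centered ball. The resulting $\nu_a''$ have bounded densities on $O_a$. They still close, because we can add an independent equilateral Gaussian triple to $(\xi_a)$.

Let $\nu_a$ be uniform on $O_a$. By the Riesz representation theorem, there is a quadratic $q_a$ with $\int qq_a\,d\nu_a''=\int q\,d\nu_a$ for all quadratics $q$. For small $s>0$, the probability measure
$$\nu_a'=(1-sq_a)\nu_a''+s\nu_a$$
has the same first two moments as $\nu_a''$. Its density on $O_a$ is bounded above and below. All norms on quadratics are equivalent and the rows are bounded, so Lemma 7 and Theorem 2 apply with constant $\beta$ and $\mu$. $\square$

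In particular, TransE needs no regularizer in this setting as soon as $O_1+O_2$ meets $O_3$.

## 6 Conclusions and Future Work

A triangle condition on the factors governs whether plain least squares completes a quadratic tensor from sparse observations. In fixed rank, balanced tensors with semidefinite kernels are recovered exactly at every local minimum from order $d\log d$ entries. Tensors that admit no triangle, and all tensors with indefinite kernels, require order $d^2\log d$.

Several questions remain. Our theorems do not determine the sample size when the rows close only under very uneven weights, where intermediate powers of $d$ may occur. We do not know whether $\mu^2r^2$ can be replaced by $\mu r$. We have also not bounded the number of iterations needed by gradient descent or alternating minimization.

## A Proofs of Lemmas 6 and 7

We use four standard facts. Below, the $\epsilon_l$ are independent uniform signs.

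- **Matrix Bernstein [18].** Let $Y_l$ be i.i.d. copies of an $n\times n$ matrix $Y$, with $\|Y\|$, $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ all at most $B$. For $0<u\le1$, the average of $m$ copies is within $u$ of $\mathbb EY$ in spectral norm, except with probability $2n\exp(-cmu^2/B)$. Here $c$ is absolute.
- **Symmetrization [19, Lemma 2.3.7].** Suppose that for each function $h$ in a class, the sample mean deviates from its expectation by less than $u/2$ with probability at least $1/2$. Then the largest deviation exceeds $u$ with probability at most $4\Pr\big(\sup_h|\frac1m\sum_l\epsilon_lh(t^l)|>u/4\big)$.
- **Rademacher concentration [20, Theorem 4.7].** For vectors $v_l$, put $s^2=\sup_{|y|=1}\sum_l\langle v_l,y\rangle^2$. Then $|\sum_l\epsilon_lv_l|\le(2\sum_l|v_l|^2)^{1/2}+u$, except with probability $4e^{-u^2/(8s^2)}$.
- **Grothendieck's inequality.** For a real matrix $(B_{ij})$ and vectors $X_i,Y_j$ of length at most one, $|\sum B_{ij}\langle X_i,Y_j\rangle|\le2\max_{u_i,v_j=\pm1}|\sum B_{ij}u_iv_j|$.

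*Proof of Lemma 6.* **(a)** Let $\phi(t)$ list an orthonormal basis of $\mathcal V$. Each space $L^2(p_a)\otimes V_b$ is a sum of blocks, so the projection onto $\mathcal V$ is dominated by the sum of the six projections onto these spaces. Hence
$$|\phi(t)|^2\le\sum_{a\ne b}\frac{1+x_b(t_b)^\top S_b^{-1}x_b(t_b)}{p_a(t_a)}\lesssim\rho d.\tag{8}$$
Apply matrix Bernstein to $Y=w\phi\phi^\top$, which has mean $I$ for uniform $t$, with $B=O(\rho d)$ and $u=1/2$.

**(b)** Apply matrix Bernstein to the $d\times d$ matrix whose only nonzero entry is $w(t)/\sqrt{p_a(t_a)p_b(t_b)}$, in position $(t_a,t_b)$. Here $B=O(d)$, and we take $u$ to be a large constant times $\delta$. The constants can be chosen so that (a) and (b) hold together with probability at least $1-d^{-10}$.

**(c)** We pass from signs to bounded vectors, and then to general vectors.

*Signs.* Consider $g(t)=u(t_a)v(t_b)$, where $u,v$ take values in $\{0,\pm1\}$ and have nonempty supports of sizes $sd$ and $s'd$. Put
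$$\theta_g=\theta(s,s')=\sqrt{\delta ss'}+\delta\sqrt{s+s'}.$$
We claim that, with the required probability,
$$|(\hat{\mathbb E}-\mathbb E)[\tau g]|\lesssim\theta_g\quad\text{for all such $g$ and all unit }\tau\in\mathcal V.\tag{9}$$

The variance of $\hat{\mathbb E}[\tau g]$ is at most $\beta^3/m$, while $m\theta_g^2\ge2\log d\ge1$. By Chebyshev's inequality, symmetrization applies to the class $\{w\tau g/\theta_g\}$ at a large constant level. It therefore suffices to bound
$$Z_g=\Big|\sum_l\epsilon_lv_l\Big|,\qquad v_l=\tfrac1m\,w(t^l)g(t^l)\phi(t^l).$$

Condition on a sample satisfying (a) and (b). By (8), part (b) and $\rho\delta\le1$,
$$\sum_l|v_l|^2\lesssim\frac{\rho d}m\,\hat{\mathbb E}g^2\lesssim\delta\big(ss'+\delta\sqrt{ss'}\big)\le\theta_g^2.$$
By (a), $\sum_l\langle v_l,y\rangle^2\lesssim1/m$ for every unit vector $y$.

Let $k=(s+s')d$. Then $\sqrt{k\log d/m}\le\theta_g$, so Rademacher concentration gives $Z_g\lesssim\theta_g$ except with probability $d^{-20k}$. For each of the three pairs of modes, there are at most $(4d)^k$ choices of $(u,v)$ with total support size $k$. The union bound over $k\ge2$ costs at most $d^{-10}$.

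After symmetrization, (9) fails with probability at most $8d^{-10}$. Thus (a), (b) and (9) all hold with probability at least $1-d^{-5}$. The rest of the proof is deterministic.

*Bounded vectors.* Fix a unit $\tau$. The left side of (c) has the form $|\sum_{i,j}B_{ij}\langle F(i),F'(j)\rangle|$. Suppose $|F|,|F'|\le1$, with supports of sizes $sd$ and $s'd$. Grothendieck's inequality on these supports, together with (9), bounds this quantity by $O(\theta(s,s'))$.

*General vectors.* Normalize $\|F\|_4=\|F'\|_4=1$, and choose $L=2^J\in[\delta^{-1/2},2\delta^{-1/2})$. Let $F_0$ be the restriction of $F$ to $\{|F|\le1\}$. For $1\le j\le J$, let $F_j$ be its restriction to $\{2^{j-1}<|F|\le2^j\}$. Define $F_k'$ in the same way.

By Markov's inequality, $F_j$ has support of size $O(16^{-j}d)$, and likewise for $F'_k$. Up to a constant, the pairs $(F_j,F_k')$ contribute at most
$$\sum_{j,k=0}^J2^{j+k}\Big(\sqrt\delta\,4^{-j-k}+\delta\,(4^{-j}+4^{-k})\Big)\lesssim\sqrt\delta+\delta L\lesssim\sqrt\delta.$$

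The remaining part of $\langle F,F'\rangle$ is bounded in absolute value by $|F||F'|(\mathbf 1_{|F|>L}+\mathbf 1_{|F'|>L})$. Apply (b) with $u=|F|^2\mathbf 1_{|F|>L}$ and $v=|F'|^2$, and then with the roles exchanged. Since $\mathbb Eu\le L^{-2}\le\delta$ and $\|u\|_2,\|v\|_2\le1$, the remainder has second moment $O(\delta)$ under both $\mathbb E$ and $\hat{\mathbb E}$. By Cauchy–Schwarz and (a), it contributes $O(\sqrt\delta)$. $\square$

*Proof of Lemma 7.* Fix a mode and drop its index. Let $\phi=(\phi_1,\dots,\phi_n)$ be an orthonormal basis of the quadratics in $L^2(\nu')$, with $\phi_1=1$. Then $n=O(r^2)=O(d^{2/9})$, and Minkowski's inequality gives $\int|\phi|^8d\nu'\le\beta^8n^4$.

Let $h=d\nu'/d\nu$, and let $\hat\nu$ put mass $h(A(i))/d$ on each row $A(i)$. This measure is an unbiased estimate of $\nu'$, and
$$\mathbb E\Big\|\int\phi^{\otimes4}\,d(\hat\nu-\nu')\Big\|_F^2=O(n^4/d)=o(1).$$
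Since $\phi_1=1$, this also controls the lower moments. With probability $1-o(1)$, the matrix $S=\int\phi\phi^\top d\hat\nu$ satisfies $\|S-I\|=o(1)$. On the same event, $\int q^4d\hat\nu\le\beta^4+o(1)$ uniformly over quadratics of unit norm in $L^2(\nu')$.

The vector $v=\int\phi\,d(\nu'-\hat\nu)$ has $\mathbb E|v|^2=O(n/d)$. By the eighth moment bound, $\max_i|\phi(A(i))|\le\sqrt n\,d^{1/7}$ with probability $1-o(1)$. Define
$$p(i)=\frac{h(A(i))}d\Big(1+\big\langle S^{-1}v,\phi(A(i))\big\rangle\Big).$$
The inner product is $O_P(nd^{-5/14})=o_P(1)$ uniformly in $i$. Hence $(2\beta)^{-1}\le dp(i)\le2\beta$ with probability $1-o(1)$. Moreover,
$$\sum_ip(i)\phi(A(i))=\int\phi\,d\hat\nu+v=\int\phi\,d\nu'.$$
So $p$ is a probability vector with exactly the mean and covariance of $\nu'$, and the three weighted distributions close.

Finally, under $p$, every quadratic of unit norm in $L^2(\nu')$ has second moment $1+o(1)$ and fourth moment at most $\beta^4+o(1)$. This verifies the last condition of balance. $\square$
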